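\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\whvect}[1]{\widehat{\bm{#1}}}
\newcommand{\wtvect}[1]{\widetilde{\bm{#1}}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\Ind}[1]{\mathbb{I}(#1)}
\SetKwProg{Fn}{Function}{:}{}

\title{Thresholding, Merging, and Assignment of Neurons:\\
A Short Proof of the Optimality of RePurpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trained neural network is spread over several workers, connections between
different workers have to be paid for in communication. The RePurpose algorithm of
Abdi, Rashidi, Fekri and Krishna lowers this cost by permuting the $N$ neurons of a
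layer and pruning its weights. Their main theorem says that it minimizes an
$\ell_0$-penalized objective exactly, in $\BigO(N^3)$ time. The known proof is a
reduction to the assignment problem, followed by an appeal to the analysis of the
Hungarian method. In this paper, we give a shorter proof that relies on no outside
result. The reduction is one scalar inequality, summed over the weights. The
assignment step, with its running time, comes from a one-paragraph induction: when two
neurons prefer the same position, delete the position and merge the neurons. The
argument needs no alternating trees, augmenting paths or shortest-path computations.
\end{abstract}

\section{Introduction}
Large deep models are often executed on several processing nodes (workers), and the
signals that these nodes exchange can dominate the inference time. How much is
exchanged depends on which neurons share a worker and on which weights are kept.
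Abdi, et al.~\cite{Abdi2020} make both choices at once, one layer at a time, with an
algorithm called RePurpose (see \cite{Abdi2023} for the conference version). Although
the objective is non-convex and ranges over $N!$ permutations, their main
result~\cite[Theorem~2]{Abdi2020} shows that RePurpose reaches the global optimum in
cubic time.

Written out in full, the existing proof draws on three lines of work:
\begin{itemize}
\item \emph{Hard-Thresholding} is the classical solution of $\ell_0$-penalized
denoising (see e.g., \cite{Blumensath2008}). In \cite{Abdi2020}, it is proved as a
lemma about one column of the weight matrix. A change of variables then splits the
objective into such columns and leaves an assignment problem.

\item \emph{The Hungarian Method} of Kuhn~\cite{Kuhn1955} and
Munkres~\cite{Munkres1957}, based on work of Egerv\'ary~\cite{Egervary1931}, solves
that problem. It subtracts constants from rows and columns until the cost matrix is
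non-negative and some assignment uses only zeros.

\item \emph{Cubic-Time Implementations}
\cite{Dinic1969,Tomizawa1971,Edmonds1972,Jonker1987} supply the running time;
\cite{Abdi2020} quotes \cite{Tomizawa1971,Jonker1987} for it. The usual analysis
(e.g., \cite[Chapter~1]{Peyre2025}) grows an alternating tree in the graph of zeros.
It checks that each dual update preserves feasibility, the matching and the tree, that
an array of slacks stays correct, and that the search ends in an augmenting path. A
recent machine-checked implementation with priority queues uses eight invariants for
the path search~\cite{Abdulaziz2026}.
\end{itemize}

Most of the work lies in the last item, and this is the part that we replace. As an
example, suppose that two neurons both have cost zero at position $s$ and that we
reserve $s$ for one of them. Sending the other one to position $t$ costs the smaller
of their two costs at $t$, because we are still free to choose who leaves. Hence, on
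the remaining positions, the pair acts as a single neuron. We show that this
observation is already a complete induction step. We also shorten the reduction. It
rests on the same separability as in \cite{Abdi2020}, but working with entries instead
of columns removes the vector lemma, the change of variables and the nested
minimizations.

Our contribution is the proof, not a new algorithm. When the recursion is unrolled, it
performs the shortest-augmenting-path form of the Hungarian method
\cite{Tomizawa1971,Edmonds1972}, with the merged neuron acting as the slack array, and
the final certificate is that of Egerv\'ary and Kuhn. The pattern of subtracting a
minimum, contracting and expanding is familiar from optimum
branchings~\cite{Edmonds1967}. Deleting a vertex and merging two of its neighbors is
the degree-two rule of Karp and Sipser~\cite{Karp1981} for unweighted matchings. We are
not aware of an earlier proof of the cubic bound by the induction given here.

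\subsection*{Notations}
Vectors and matrices are set in bold, and their entries in plain type. We write
$\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of non-zero entries,
$\odot$ for the entrywise product, $\Ind{\cdot}$ for an indicator, and $\vect{1}$ for
the all-ones vector. Inequalities between vectors and $\min(\vect{u},\vect{v})$ are
entrywise, whereas $\min\vect{u}$ is the smallest entry of $\vect{u}$. Time is counted
in arithmetic operations and comparisons.

\section{Problem Statement and our Approach}
Consider a layer with $d$ inputs, $N$ neurons and weights
$\vect{W}\in\mathbb{R}^{d\times N}$, to be run on $P$ workers. The inputs are
partitioned into sets $\Omega_1,\ldots,\Omega_P$, where $\Omega_j$ is held by worker
$j$. The neurons are to be put in positions $1,\ldots,N$. The first $n_1$ positions
belong to worker $1$, the next $n_2$ to worker $2$, and so on, with $\sum_j n_j=N$. Let
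$g(k)$ be the owner of position $k$. The mask $M_{r,k}=\Ind{r\notin\Omega_{g(k)}}$
marks the connections that cross between workers. Given $\eta_1,\eta_2\geq0$, the goal
is to minimize
\begin{equation}
F(\whvect{W},\vect{\Pi})=\|\whvect{W}-\vect{W\Pi}^\Tr\|_F^2
+\eta_1\|\whvect{W}\|_0+\eta_2\|\vect{M}\odot\whvect{W}\|_0
\label{eqn:objective}
\end{equation}
over all $\whvect{W}\in\mathbb{R}^{d\times N}$ and all permutation matrices
$\vect{\Pi}$. We identify $\vect{\Pi}$ with the permutation $\pi$ such that
$\Pi_{k,\pi(k)}=1$. Thus, position $k$ holds neuron $\pi(k)$, and
$[\vect{W\Pi}^\Tr]_{r,k}=W_{r,\pi(k)}$.

Let $\lambda_{r,j}=\eta_1+\eta_2\Ind{r\notin\Omega_j}$ be the penalty for a non-zero
weight from input $r$ to worker $j$. RePurpose defines the cost of neuron $i$ on worker
$j$, and its cost at position $k$, by
\begin{equation}
C_{j,i}=\min_{\vect{x}\in\mathbb{R}^d}\sum_{r}
\big[(x_r-W_{r,i})^2+\lambda_{r,j}\Ind{x_r\neq0}\big],
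\qquad \widetilde{C}_{k,i}=C_{g(k),i}.
\label{eqn:cost}
\end{equation}
It calls an assignment solver to get a permutation $\pi$ that minimizes
$\sum_k\widetilde{C}_{k,\pi(k)}$. The new weights are
\begin{equation}
\widehat{W}_{r,k}=h\big(W_{r,\pi(k)},\lambda_{r,g(k)}\big),\qquad
h(w,\lambda)=\begin{cases}0&\text{if }w^2\leq\lambda,\\ w&\text{otherwise.}\end{cases}
\label{eqn:threshold}
\end{equation}
Our analysis of this procedure can be summarized as follows.

\medskip
\centerline{\fbox{\begin{minipage}{0.94\linewidth}
Each weight costs at least its square or its penalty, whichever is smaller, so only the
permutation has to be found. We insert the neurons one at a time, keeping each of them
at a position of zero cost. If the newcomer's best position is taken, we delete that
position, merge the newcomer with the occupant, and insert the merged neuron. One of
the two then goes where the merged neuron went, and the other takes the deleted
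position.
\end{minipage}}}

\section{Merging: Optimum Assignment by Induction}
Let $K$ be a finite set of positions, and represent a neuron by its vector of costs in
$\mathbb{R}^K$. A \emph{placement} of a list of such vectors puts them at distinct
positions of $K$. The next lemma adds one vector to a placement, after granting a
discount $p_k$ at each position $k$.

\begin{lemma}\label{lem:insert}
Suppose that fewer than $|K|$ non-negative vectors are placed, each at a position where
it is zero, and let $\vect{u}\geq\vect{0}$ be one more vector. In $\BigO(|K|^2)$ time,
one can find $\vect{p}\geq\vect{0}$ with $\min(\vect{u}-\vect{p})=0$, and a placement
of all the vectors, including $\vect{u}$, in which every vector $\vect{c}$ sits at a
smallest entry of $\vect{c}-\vect{p}$.
\end{lemma}

Algorithm~\ref{alg:assign} spells out the resulting assignment solver.
\textsc{Insert} is the construction in the proof of Lemma~\ref{lem:insert}, and
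\textsc{Assign} applies it to each column in turn, starting from the empty placement.

\begin{algorithm}[ht]
\caption{Assignment by Merging}
\label{alg:assign}
\DontPrintSemicolon
\Fn{\normalfont\textsc{Assign}($\vect{A}$)}{
  \For{$i=1,\ldots,N$}{
    $\vect{p}\leftarrow$ \textsc{Insert}(column $i$ of $\vect{A}$, $\{1,\ldots,N\}$)\;
    Subtract $\vect{p}$ from every column of $\vect{A}$\;
    Subtract from every column of $\vect{A}$ its smallest entry\;
  }
  \textbf{Return} $\pi$, where $\pi(k)$ is the index of the column placed at $k$\;
}
\BlankLine
\Fn{\normalfont\textsc{Insert}($\vect{u}$, $K$)}{
  Choose $s\in K$ with the smallest $u_s$;\quad $\delta\leftarrow u_s$;\quad
  $\vect{u}\leftarrow\vect{u}-\delta\vect{1}$ (on a local copy)\;
  \lIf{$s$ is vacant}{place $\vect{u}$ at $s$ and \textbf{return} $\delta\vect{1}$}
  $\vect{v}\leftarrow$ the occupant of $s$;\quad
  $\vect{z}\leftarrow\min(\vect{u},\vect{v})$ on $K\setminus\{s\}$\;
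  $\vect{p}\leftarrow$ \textsc{Insert}($\vect{z}$, $K\setminus\{s\}$);\quad
  $p_s\leftarrow0$;\quad $t\leftarrow$ the position of $\vect{z}$\;
  Replace $\vect{z}$ by one of $\vect{u},\vect{v}$ whose entry at $t$ is $z_t$, and
  place the other at $s$\;
  \textbf{Return} $\vect{p}+\delta\vect{1}$\;
}
\end{algorithm}

\begin{theorem}[{Abdi, et al.~\cite[Theorem~2]{Abdi2020}}]\label{thm:main}
The output of RePurpose is a global minimizer of \eqref{eqn:objective}, whichever
optimum assignment the solver returns. It can be computed in $\BigO(N^3)$ time, in
addition to $\BigO(1)$ time per entry of $\vect{W}$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:proofs}. As in \cite{Abdi2020}, the
time bound refers to a suitable implementation of the Hungarian method. Here, that
implementation is Algorithm~\ref{alg:assign}.

\begin{remark}
The count in \cite{Abdi2020} allows $\BigO(N^2)$ time for forming $\wtvect{C}$, which
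presumes $d=\BigO(N)$. Theorem~\ref{thm:main} gives a total of $\BigO(N^3)$ for all
$d=\BigO(N^2)$. Some dependence on $d$ is unavoidable. Take $N=P=2$, $n_1=n_2=1$,
$\eta_1=0$, $\eta_2=1$ and $\vect{W}=\vect{0}$. Under the returned permutation, each of
the $d$ rows has one cross-worker entry. That entry must have been read, since changing
it to $1$ makes the other permutation strictly better.
\end{remark}

\section{Example}
To see the recursion at work, let $d=N=P=3$, $\Omega_j=\{j\}$, $n_j=1$, $\eta_1=0$ and
$\eta_2=10$. The weights, the costs, and the matrix after two rounds of \textsc{Assign}
are
\begin{equation*}
\vect{W}=\begin{bmatrix}3&0&4\\2&2&0\\0&1&0\end{bmatrix},\qquad
\wtvect{C}=\begin{bmatrix}4&5&0\\9&1&10\\13&4&10\end{bmatrix},\qquad
\vect{A}=\begin{bmatrix}\underline{0}&4&0\\5&\underline{0}&10\\9&3&10\end{bmatrix},
\end{equation*}
where the current placement is underlined.

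\textbf{Merging.} The third column prefers position $1$, so it merges with the first
column into $(\cdot,5,9)$. After subtracting $5$, this vector is $(\cdot,0,4)$. It
prefers position $2$ and merges with the second column into $(\cdot,\cdot,3)$, which
takes the vacant position $3$.

\textbf{Splitting.} The entry $3$ came from the second column, which therefore moves to
position $3$ and leaves position $2$ to $(\cdot,5,9)$. The entry $5$ came from the first
column, which moves to position $2$ and leaves position $1$ to the third column. The
discount is $\vect{p}=(0,5,8)$, and the result is
\begin{equation*}
\vect{A}=\begin{bmatrix}0&9&\underline{0}\\\underline{0}&0&5\\1&\underline{0}&2\end{bmatrix},
\qquad\pi=(3,1,2),\qquad\whvect{W}=\operatorname{diag}(4,2,1),\qquad F=13.
\end{equation*}

\section{Conclusion}
In this paper, we proved the optimality and the cubic running time of RePurpose from
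first principles. A scalar inequality eliminates the weights, and merging two competing
neurons eliminates one position at a time. The same induction yields the assignment,
its certificate of optimality and the time bound.

\appendix
\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:insert}}
\begin{proof}
We use induction on $|K|$. By subtracting $\min\vect{u}\geq0$ from all entries of
$\vect{u}$, and adding it to all entries of $\vect{p}$ at the end, we may assume that
$u_s=0$ for some $s$. If $s$ is vacant, as it is when $|K|=1$, place $\vect{u}$ there
and take $\vect{p}=\vect{0}$.

Otherwise, let $\vect{v}$ be the occupant of $s$, so that $v_s=0$. Delete position $s$,
and replace $\vect{u}$ and $\vect{v}$ by the single unplaced vector
$\vect{z}=\min(\vect{u},\vect{v})$. There is now one position fewer and one placed
vector fewer. Induction gives $\vect{p}\geq\vect{0}$ and a placement on
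$K\setminus\{s\}$, where $\vect{p}\leq\vect{z}$ with equality at the position $t$ of
$\vect{z}$. Set $p_s=0$. Then $\vect{u}-\vect{p}$ and $\vect{v}-\vect{p}$ are
non-negative, both are zero at $s$, and at least one is zero at $t$. Put that one of
$\vect{u},\vect{v}$ at $t$ instead of $\vect{z}$, and put the other at $s$. For every
other vector $\vect{c}$, the difference $\vect{c}-\vect{p}$ is non-negative at $s$ and
non-positive at the original position of $\vect{c}$, which lies in $K\setminus\{s\}$.
Hence, restoring $s$ does not lower its minimum, and $\vect{c}$ can stay where the
induction put it.

There are at most $|K|$ levels of recursion. Each takes $\BigO(|K|)$ time, since it
only marks $s$ as deleted and works on $\vect{u},\vect{v},\vect{z}$ and $\vect{p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{The weights.} For real $x,w$ and $\lambda\geq0$,
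\begin{equation}
(x-w)^2+\lambda\Ind{x\neq0}\;\geq\;\min(w^2,\lambda),
\qquad\text{with equality at }x=h(w,\lambda),
\label{eqn:scalar}
\end{equation}
because the left side is $w^2$ for $x=0$ and $(x-w)^2+\lambda$ otherwise. Summing
\eqref{eqn:scalar} over the entries gives $C_{j,i}=\sum_r\min(W_{r,i}^2,\lambda_{r,j})$
and, for every $\whvect{W}$ and $\vect{\Pi}$,
\begin{equation*}
F(\whvect{W},\vect{\Pi})
=\sum_{k,r}\Big[(\widehat{W}_{r,k}-W_{r,\pi(k)})^2
+\lambda_{r,g(k)}\Ind{\widehat{W}_{r,k}\neq0}\Big]
\;\geq\;\sum_k\widetilde{C}_{k,\pi(k)},
\end{equation*}
with equality for the weights \eqref{eqn:threshold}. RePurpose minimizes the right side
and attains equality, so it minimizes $F$.

\emph{The permutation.} Run \textsc{Assign} on $\vect{A}=\wtvect{C}\geq\vect{0}$. By
Lemma~\ref{lem:insert}, after each round $\vect{A}$ is non-negative and every placed
column is zero at its position. Therefore, the final $\pi$ has
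$\sum_kA_{k,\pi(k)}=0$, which is the least possible. We have only subtracted constants
from rows and columns, and this changes the sums of all permutations equally. Hence,
$\pi$ is also optimum for $\wtvect{C}$.

\emph{The time.} The $N$ rounds take $\BigO(N^2)$ time each. To form $\wtvect{C}$, put
$\eta=\eta_1+\eta_2$ and use
\begin{equation*}
C_{j,i}=\sum_{r}\min(W_{r,i}^2,\eta)
-\sum_{r\in\Omega_j}\big[\min(W_{r,i}^2,\eta)-\min(W_{r,i}^2,\eta_1)\big]
\end{equation*}
for the at most $N$ workers that own a position. The first sum does not depend on $j$
and the sets $\Omega_j$ are disjoint, so this takes $\BigO(dN+N^2)$ time. Finally,
\eqref{eqn:threshold} takes $\BigO(dN)$ time.
\end{proof}

\section{Performance Guarantee over Several Layers}
The only other theorem of \cite{Abdi2020} bounds the output error when RePurpose is
applied to every layer. It is independent of Theorem~\ref{thm:main}, and we include a
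short proof for completeness. The argument is the usual layer-by-layer perturbation
estimate (see e.g., \cite{Neyshabur2018}).

Let $\vect{x}^{(l+1)}=\sigma\big((\vect{W}^{(l)})^\Tr\vect{x}^{(l)}+\vect{b}^{(l)}\big)$
for $l=1,\ldots,L$, where $\sigma$ acts entrywise. The modified network has the same
input, signals $\whvect{x}^{(l)}$, biases $\vect{\Pi}^{(l)}\vect{b}^{(l)}$ and weights
$\whvect{W}^{(l)}$. Here, the $\vect{\Pi}^{(l)}$ are permutation matrices and
$\vect{\Pi}^{(0)}=\vect{I}$.

\begin{theorem}[{cf.~\cite[Theorem~3]{Abdi2020}}]
Suppose that $\sigma$ is $1$-Lipschitz and that, for $l=1,\ldots,L$, we have
$\|\vect{W}^{(l)}\|_F\leq\tau$, $\|\vect{x}^{(l)}\|_2\leq B$ and
$\|\whvect{W}^{(l)}-\vect{\Pi}^{(l-1)}\vect{W}^{(l)}(\vect{\Pi}^{(l)})^\Tr\|_F
\leq\varepsilon$. Then, with $\rho=\tau+\varepsilon$,
\begin{equation*}
\|\whvect{x}^{(L+1)}-\vect{\Pi}^{(L)}\vect{x}^{(L+1)}\|_2
\leq\varepsilon B\,(1+\rho+\cdots+\rho^{L-1}).
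\end{equation*}
If the modified weights are obtained by thresholding the permuted ones, as in
RePurpose, the bound holds with $\rho=\tau$.
\end{theorem}
\begin{proof}
After relabeling the neurons of the original network, all $\vect{\Pi}^{(l)}$ are the
identity. We have $\|\whvect{W}^{(l)}\|_F\leq\rho$, by the triangle inequality in the
first case, and because thresholding only sets entries to zero in the second. Let
$e_l=\|\whvect{x}^{(l)}-\vect{x}^{(l)}\|_2$. In each layer,
$\whvect{W}^\Tr\whvect{x}-\vect{W}^\Tr\vect{x}
=\whvect{W}^\Tr(\whvect{x}-\vect{x})+(\whvect{W}-\vect{W})^\Tr\vect{x}$, so the
Lipschitz property gives $e_{l+1}\leq\rho\,e_l+\varepsilon B$. Since $e_1=0$, the bound
follows.
\end{proof}

\end{document}
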